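# Counting stability regions of $D$-decomposition for one complex parameter: a subquadratic bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $D$-decomposition of the complex $\lambda$-plane for an affine family $a(s)+\lambda b(s)$ of degree $n$ can have about $n^2$ root invariant regions. It is proved that at most $O(n^{63/32}\log n)$ of them are stable, for arbitrary complex polynomials $a,b$. The proof rests on a new property of real rational plane curves. Such a curve of degree $m$ has at most $O(m^{63/32}\log m)$ non-overlapping lenses, that is, bigons formed by two monotone arcs crossing transversally. Families with complex coefficients and $2n-4$ stability regions are constructed. The exact order of growth remains open.

## 1. Introduction

Let a linear system with one input and one output be closed by a gain $\lambda$. Its characteristic polynomial has the form
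$$P(s,\lambda)=a(s)+\lambda b(s),\qquad \max(\deg a,\deg b)=n.$$
We allow $\lambda$ and the coefficients of $a,b$ to be complex, and write $j$ for the imaginary unit. A value $\lambda$ is *stable* if $P(\cdot,\lambda)$ has degree $n$ and all its roots have negative real part. The connected components of the set of stable values are the *stability regions*. Let $S(n)$ be their largest possible number. Complex gains occur, for instance, in networks of identical systems, where $\lambda$ is an eigenvalue of the coupling matrix [13].

Neimark's $D$-decomposition [12, 9] cuts the parameter plane along the curve $-a(j\omega)/b(j\omega)$. The number of unstable roots is constant in each resulting region. Gryazina and Polyak [8], continuing [7], showed that there are at most $(n-1)^2+2$ regions and that $(n-1)^2+1$ can occur. Vasil'ev [17] bounded the number of regions for polynomial dependence on the parameters, using the theorems of Harnack, Bézout and Warren.

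Only the stable regions can be used in design, and the question of their number for two-parameter families goes back to [8]. For a real gain and real $a,b$ the sharp bound is $\lceil n/2\rceil$ intervals; see [3], and [4] for matrix pencils. For a complex gain, the stability regions are the components of the set of values that $-a/b$ omits on the closed right half-plane. If $-a/b$ is univalent there, its image is a quadrature domain. Holomorphic dynamics then gives linear bounds, due to Lee and Makarov [10] and to Rashmita and Mukherjee [14]. These arguments need a single-valued Schwarz reflection. For a general family we know of no earlier bound of order less than $n^2$.

We prove that, for $n\ge3$ and an absolute constant $C$,
$$2n-4\le S(n)\le Cn^{63/32}\log n .$$
So the quadratic growth of the number of regions cannot be realized by stable ones.

The main idea is to attach a lens of the boundary curve to all but a few stability regions, and then to count lenses. Following Ellenberg, Solymosi and Zahl [5] and Sharir and Zahl [16], we lift the curve to space, taking the slope as third coordinate. A lens becomes a depth cycle. As in Aronov and Sharir [1], we study such cycles through an auxiliary algebraic surface. Those papers treat many curves of bounded degree, and their induction divides the curves into smaller families. This is not available for one curve of high degree. We replace it by an algebraic function that measures the size of a lens.

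Section 2 deduces the upper bound from the estimate for lenses, and Section 3 proves that estimate. Section 4 gives the lower bound. All constants in $O(\cdot)$ are absolute.

## 2. Estimates for the number of stability regions in the parameter plane

**Theorem 1.** *Let $a,b$ be complex polynomials with $\max(\deg a,\deg b)=n\ge2$. Then the family $a(s)+\lambda b(s)$, $\lambda\in\mathbb C$, has $O(n^{63/32}\log n)$ stability regions.*

By a *real rational curve of degree $m$* we mean an irreducible plane curve of degree $m$ with a parametrization
$$\gamma(t)=(x(t),y(t))=(X/W,\;Y/W)$$
by real polynomials $X,Y,W$ of degree at most $m$.

**Definition 1.** A *lens* is a pair of compact parameter intervals $I,J$ with the following properties.

1. Neither $W$ nor $x'$ vanishes on $I\cup J$.
2. The arcs $\gamma(I),\gamma(J)$ are graphs of functions $f,g$ over the same interval of the $x$-axis.
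3. At the two ends of that interval $f=g$, and $f'-g'$ takes nonzero values of opposite signs.

Lenses are *non-overlapping* if all their parameter intervals have pairwise disjoint interiors.

**Theorem 2.** *A real rational curve of degree $m\ge2$ has $O(m^{63/32}\log m)$ non-overlapping lenses.*

*Proof of Theorem 1.* We may assume that a stable value $\lambda_0$ exists and that $a,b$ are coprime and not both constant. Pass to the parameter $1/(\lambda-\lambda_0)$. This keeps the number of regions, since deleting a point does not disconnect a domain on the sphere. Now $b$ is stable, and $R=-a/b$ is holomorphic on the closed spherical disc $\Pi=\{\Re s\ge0\}\cup\{\infty\}$. The stable set is $\Omega=\mathbb C\setminus R(\Pi)$.

*General position.* Mark a point in each stability region. Compose $R$ with a Möbius map of $\Pi$ onto a slightly larger disc containing $\Pi$ in its interior. Then add $\varepsilon_1/(s+1)+\varepsilon_2/(s+1)^2$ with small complex $\varepsilon_1,\varepsilon_2$.

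On $\Pi$ the new function omits the marked points. By Rouché's theorem and compactness it still takes all the old values. Hence the number of regions does not decrease, while the degree grows by at most $2$.

For almost all $\varepsilon_1,\varepsilon_2$, Sard's theorem shows that the closed curve $\gamma(\omega)=R(j\omega)$ is immersed and has only transversal double points. Its degree is $m\le2n+4$, so it has $O(n^2)$ double points. By Lüroth's theorem, a real rational change of parameter makes it a real rational curve in the above sense. This change is a diffeomorphism of the projective line, because $\gamma$ is an immersion with finitely many double points. Thus Theorem 2 applies to $\gamma$.

The set $\Omega$ is a union of components of the complement of $\gamma$. It can adjoin a branch of $\gamma$ only on the left of the direction of increasing $\omega$. In particular, each point of $\gamma$ lies on the boundary of at most one stability region.

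The argument of a stable polynomial increases along the imaginary axis (Mikhailov's criterion). Since $a+\lambda b=b\,(\lambda-R)$, on every interval of $\omega$ we have
$$\Delta\arg(\gamma-\lambda)\ge-\Delta\arg b(j\omega)\qquad\text{for }\lambda\in\Omega. \tag{1}$$
Define a measure by $d\beta=d\arg b(j\omega)+|d\arg\gamma'(\omega)|$. Each zero of $b$ and each zero or pole of $R'$ contributes at most $\pi$ to it. So its total mass is $O(n)$.

*Rightmost points.* Put $\theta=n^{-1/2}$; we may assume that $n$ is large. Averaging over rotations of the plane, choose coordinates in which only $O(\theta n^2)$ double points have a branch within angle $2\theta$ of the vertical.

Take a rightmost point $v$ of the closure of each bounded stability region. It is a double point or a point with vertical tangent, and there are $O(n)$ points of the latter kind. So for all but $O(n^{3/2})$ regions, $v$ is a double point whose branches make angles greater than $2\theta$ with the vertical.

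Write these branches as graphs of $f$ and $g$, so that to the left of $v$ the region is locally $\{f(x)<y<g(x)\}$. As $\omega$ increases, the graph of $f$ is traversed to the right and the graph of $g$ to the left. To the right of $v$ we have $g<f$.

Move right from $v$ along both branches with a common abscissa. Stop when they meet again, or when one of the two parameter intervals covered reaches $\beta$-measure $\theta/2$. Until then, all tangents make angles at least $\theta$ with the vertical.

No interior point of the two arcs obtained lies in $\overline\Omega$. Indeed, let $\lambda=(x,g(x))$ be such a point, and run along the graph of $f$ from $v$ to $(x,f(x))$. The argument of $\gamma-\lambda$ stays in $[\pi/2,3\pi/2]$. It starts at a value at least $\pi/2+\theta$ and ends at $\pi/2$. Meanwhile $\arg b$ increases by at most $\theta/2$. So (1) fails at $\lambda$ and at all nearby points. The argument for points on the graph of $f$ is symmetric.

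It follows that the parameter intervals constructed for all the regions have disjoint interiors. Each interval starts at a point of $\overline\Omega$ and runs in the direction of increasing $x$. If two overlapped, they would have the same starting parameter, or one would start inside the other. The first case gives the same branch for the same region, and the second has just been excluded.

Hence only $O(n/\theta)=O(n^{3/2})$ regions stop because of $\beta$. At most two have an interval containing the parameter value $\infty$. The others give non-overlapping lenses, and Theorem 2 completes the proof. ∎

**Corollary 1.** *The bound of Theorem 1 also holds in discrete time, where all roots must lie in the open unit disc. In both settings it holds for families $A_0+\lambda A_1$ of complex $n\times n$ matrices with $\operatorname{rank}A_1=1$.*

*Proof.* The map $P\mapsto(s-1)^nP\big(\frac{s+1}{s-1}\big)$ is linear and turns discrete stability into continuous stability. If $A_1$ has rank one, the characteristic polynomial is affine in $\lambda$. ∎

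**Corollary 2.** *Suppose that two arcs of a real rational curve of degree $m\ge2$ have no vertical tangents, correspond to disjoint parameter intervals and meet only transversally. Then they have $O(m^{63/32}\log m)$ common points.*

*Proof.* Consecutive common points bound non-overlapping lenses. ∎

**Note.** A bound on the degree alone does not give such an estimate. Every polynomial of degree $m^2-1$ can be written as $A(x,x^m)$ with $\deg A<2m$. Take one whose roots are simple and lie in $(0,1)$. For small $\varepsilon\neq0$, the curves $y=x^m$ and $y=x^m+\varepsilon A(x,y)$ contain two graphs that cross $m^2-1$ times.

## 3. Estimate for the number of lenses of a rational curve

We prove Theorem 2. Fix a family of non-overlapping lenses. We may assume that $m$ is large and, passing to a subfamily, that there are at most $m^2$ lenses. Each parameter value belongs to at most two of their intervals. So a nonzero polynomial in $t$ of degree $\delta$ has zeros on at most $2\delta$ lenses.

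Put $z=y'/x'$ and $\hat\gamma=(x,y,z)$. The rational function $z$ has degree at most $2m$. Denote the ends of $I$ by $t_1,t_2$ and the ends of $J$ by $u_1,u_2$, so that $\gamma(t_\nu)=\gamma(u_\nu)$ and
$$\sigma_1=z(u_1)-z(t_1)>0,\qquad \sigma_2=z(t_2)-z(u_2)>0 .$$
We call $\gamma(t_\nu)$ *vertex $\nu$* of the lens. The two lifted arcs and the two vertical segments form a loop $t_1\to u_1\to u_2\to t_2\to t_1$. Both vertical segments are traversed upwards.

Our aim is to map the lenses to a projective space so that each has a long image, although the total length is small. The difficulty is that the numbers $\sigma_\nu$ for different lenses may have unrelated sizes. Lemma 5 will provide one algebraic function that measures these sizes.

**Definition 2.** A *gauge of type $(\delta,k)$*, where $\delta,k\ge1$, is a positive smooth function $F$ on a finite union of intervals that satisfies an equation $\Phi(t,F(t))=0$. Here $\Phi(t,w)$ is a nonzero polynomial of degree at most $\delta$ in $t$ and at most $k$ in $w$.

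Distance in $\mathbb{RP}^D$ means the angle between lines.

**Lemma 1.** *Let $F$ be a gauge of type $(\delta,k)$. Let $P_0,\dots,P_D$ be real polynomials in $(t,w)$ of degrees at most $(\delta',k')$, with no common zero on the graph of $F$. Then the curve $t\mapsto[P_0:\dots:P_D](t,F(t))$ has total length at most $\pi(\delta k'+\delta'k)$.*

*Proof.* By Crofton's formula [15], the length is $\pi$ times the mean number of parameter values at which the curve meets a random hyperplane. Delete from $\Phi$ the irreducible factors that divide all the $P_l$. The graph of $F$ still lies on $\Phi=0$, and almost every linear combination of the $P_l$ is coprime to $\Phi$. Apply Bézout's theorem on $\mathbb P^1\times\mathbb P^1$. ∎

**Lemma 2.** *Let $F,G$ be gauges of type $(\delta,k)$ on the intervals of $K$ of the lenses, and let $0<\varepsilon\le1$. Suppose that for each of these lenses the ratio $F(t_\nu)/G(u_\nu)$ is at most $1$ at one vertex and at least $e^\varepsilon$ at the other. Then $K=O(km\sqrt{\delta/\varepsilon})$.*

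*Proof.* Put $h=\lceil6/\varepsilon\rceil$. For each lens, let $\nu$ be the vertex with the larger ratio. Since $e^6>256$, we can choose $w_0$ with
$$16\,G(u_\nu)^h\le w_0\le F(t_\nu)^h/16 .$$
Let $1\le H<m$ be an integer and put $D=\lceil2K/H^2\rceil$. Counting coefficients gives a nonzero polynomial $\sum_{l=0}^DA_l(x,y)w^l$, with $\deg A_l\le H$, that vanishes at all $K$ points $(\gamma(t_\nu),w_0)$.

As $H<m$, a nonzero $A_l$ does not vanish identically on $\gamma$. After discarding at most $2Hm$ lenses, the $A_l$ have no common zero on the remaining ones.

Fix a remaining lens. At its vertex $\nu$, let $l_-$ and $l_+$ be indices of a largest term $|A_l|w^l$ for $w=w_0/4$ and $w=4w_0$ respectively. Then $l_-\le l_+$. If they were equal, the other terms at $w_0$ would sum to at most $2/3$ of this term, and $w_0$ would not be a root. So $l_-<l_+$.

Put
$$\Theta=\sum_{l>l_-}A_l^2w^{2l}\Big/\sum_lA_l^2w^{2l}.$$
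Evaluate $\Theta$ along $I$ with $w=F^h$, and along $J$ with $w=G^h$. At vertex $\nu$, comparison with geometric series gives $\Theta\ge14/15$ on $I$ and $\Theta\le1/15$ on $J$. At the other vertex the value on $I$ is at most the value on $J$, because $\Theta$ is nondecreasing in $w$.

So the variations of $\Theta$ along $I$ and $J$ add up to at least $13/15$. But $\Theta$ is a $1$-Lipschitz function of the point $[A_0:A_1w:\dots:A_Dw^D]$. Summing over lenses and using Lemma 1, we obtain
$$K\le C_0(kHm+\delta hD)$$
with an absolute constant $C_0\ge1$.

Take $H=\lfloor K/(2C_0km)\rfloor$, which is less than $m$. If this is zero, we are done. Otherwise $D=O(k^2m^2/K)$ and $K\le2C_0\delta hD$. Hence $K^2=O(\delta hk^2m^2)$. ∎

**Lemma 3.** *For each integer $D$ with $8\le D\le\sqrt m$ there is a real polynomial $Q(x,y,z)$ that vanishes on $\hat\gamma$ and has degree $D'\in[1,D]$ in $z$, with the following property. The functions $\partial_z^lQ(\hat\gamma(t))$, $1\le l\le D'$, are not identically zero, and they have a common denominator without zeros on the lenses. This denominator and their numerators have degree at most $24m^2/D$.*

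*Proof.* Put $H=\lceil7m/D\rceil$, so that $D\le H<m$. Consider polynomials of degree at most $H$ in $(x,y)$ and at most $D$ in $z$. They form a space of dimension greater than $H^2D/2\ge3Hm+1$. Their restrictions to $\hat\gamma$ have denominator $W^H(X'W-XW')^D$ and numerators of degree at most $3Hm$. So a nonzero one vanishes on $\hat\gamma$.

Choose it of least degree in $z$. This degree is positive because $H<m$, and minimality gives the claim about the derivatives. ∎

Let $\phi$ be a real polynomial of degree $d$. Away from the roots of its derivatives, let $V_i(z)$ be the number of sign changes in $\phi^{(i)}(z),\dots,\phi^{(d)}(z)$. The Budan–Fourier theorem [2] says that $V_i$ is nonincreasing in $z$ and drops at each root of $\phi^{(i)}$. For a segment, let $\Delta_i$ be the total drop of $V_i$ in its interior. A *permanence* is a pair of neighbouring terms of the same sign.

**Lemma 4.** *Consider $\phi$ on a segment of length $\sigma$, and suppose that $\phi^{(i)},\dots,\phi^{(i+E)}$ are nonzero at an end $c$. Assume that either $c$ is the lower end and this sequence has more than $\Delta_i$ sign changes at $c$, or $c$ is the upper end and it has more than $\Delta_i$ permanences at $c$. Then*
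$$\sigma^i\max|\phi^{(i)}|\le3E\max_{i\le l<i+E}\sigma^l|\phi^{(l)}(c)| .$$

*Proof.* By rescaling, reflection and renumbering, we may take the segment $[0,1]$, $c=0$ and $i=0$. Put $v=V_E(0+)+1$. The hypothesis gives $V_0(1-)\ge v$. Hence $V_0(z)\ge v>V_E(z)$ inside the segment.

Let $l(z)$ be the largest $l$ with $V_l(z)\ge v$. Then $l(z)<E$, the function $l(z)$ is nonincreasing, and $\phi^{(l(z))}(z)$ and $\phi^{(l(z)+1)}(z)$ have opposite signs. Put
$$U(z)=\sum_{l\le l(z)}|\phi^{(l)}(z)| .$$
Between the roots of the derivatives the last term decreases, so $U'\le U$. At those roots $U$ can only jump down. Therefore $|\phi|\le U\le e\,U(0+)$. ∎

**Lemma 5.** *Let $B\ge1$ be an integer with $E=12B+1\le m$. After discarding $O(m^2/E+E^{9/2}m^{7/4})$ lenses, there is a gauge $\rho$ of type $(O(m^{3/2}),10E)$ on the remaining ones with the following property. At one vertex of each lens,*
$$m^{-C}\le\frac{\sigma_\nu}{\rho(t_\nu)}\le m^C,\qquad m^{-C}\le\frac{\sigma_\nu}{\rho(u_\nu)}\le m^C. \tag{2}$$
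*At the other vertex, $\sigma_\nu\le m^C\max(\rho(t_\nu),\rho(u_\nu))$. The constant $C$ is absolute.*

*Proof.* Take $Q$ from Lemma 3 with $D=\lfloor\sqrt m\rfloor$. Put $d=D'-1$ and
$$q_l(t)=\partial_z^{\,l+1}Q(\hat\gamma(t)),\qquad 0\le l\le d .$$
These functions have degree $O(m^{3/2})$, and they have $O(m^2)$ zeros in total.

Discard each lens on which $q_d$, or some $q_l$ with $l\le5E$, has a zero. Also discard each lens on which more than $B$ of the $q_l$ have zeros. This removes $O(Em^{3/2}+m^2/E)$ lenses.

Fix a remaining lens. Consider $\phi_\nu(z)=\partial_zQ(\gamma(t_\nu),z)$ on the segment between $z(t_\nu)$ and $z(u_\nu)$. It has degree $d$, and by Rolle's theorem it has a root inside this segment.

*Signs.* Let $\Delta_{\nu,i}$ be the drops for $\phi_\nu$. The one-sided sign sequences at $t_1$ and $t_2$ differ in at most $B$ places, and so do those at $u_1$ and $u_2$. The lower ends of the segments are $t_1,u_2$, and the upper ends are $u_1,t_2$. Therefore
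$$\Delta_{1,i}+\Delta_{2,i}\le4B\qquad\text{for all }i. \tag{3}$$
If $d\le5E$, the sequences agree everywhere and this sum is zero, contrary to $\Delta_{1,0}\ge1$. Hence $d>5E$.

For each $i\le5E$, at least one of $\phi_1^{(i)},\phi_2^{(i)}$ has a root on its segment. Suppose this holds for $i$ but fails for $i+1\le5E$. Then $\phi_1^{(i+1)}$ and $\phi_2^{(i+1)}$ both have the constant sign of $q_{i+1}$ on $I$, say plus. A root of $\phi_1^{(i)}$ gives $q_i(t_1)<0<q_i(u_1)$, hence $q_i(t_2)<0<q_i(u_2)$. This is impossible, since $\phi_2^{(i)}$ increases from $z(u_2)$ to $z(t_2)$. A root of $\phi_2^{(i)}$ is excluded in the same way.

Now let $i\le4E$. Let $c_I,c_J$ be the numbers of sign changes in $q_i,\dots,q_{i+E}$ on $I$ and on $J$. Then $c_I-c_J=\Delta_{1,i}-\Delta_{1,i+E}$, so $|c_I-c_J|\le4B$ by (3). Either both numbers exceed $4B$, or both are at most $8B$. In the second case both sequences have more than $4B$ permanences.

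So Lemma 4 applies at both lower ends or at both upper ends. In either case it applies at $t_\nu$ for one vertex and at $u_\nu$ for the other.

*Sizes.* At vertex $\nu$ write
$$\xi_l=|q_l(t_\nu)|\sigma_\nu^l,\qquad \eta_l=|q_l(u_\nu)|\sigma_\nu^l,\qquad \zeta_l=\max(\xi_l,\eta_l),\qquad M_l=\sigma_\nu^l\max|\phi_\nu^{(l)}| .$$
Clearly $\zeta_l\le M_l$. Markov's inequality for the derivative of a polynomial gives $M_{l+1}\le2d^2M_l\le2mM_l$. With Lemma 4 for $i=0$, this shows that at both vertices
$$\max_{l\le5E}\zeta_l\le m^{O(E)}\max_{l<E}\zeta_l . \tag{4}$$

If $\phi_\nu^{(i)}$ has a root on its segment, then $M_i\le M_{i+1}$. By Lemma 4, for every $i<4E$ each of the following three inequalities therefore holds at one vertex at least:
$$\zeta_i\le3E\max_{i<l\le i+E}\zeta_l,\qquad \zeta_i\le3E\max_{i\le l<i+E}\xi_l,\qquad \zeta_i\le3E\max_{i\le l<i+E}\eta_l . \tag{5}$$

*Choice of a vertex.* We want all of (5) at a single vertex. Call an inequality $\chi_l\le3E\chi'_{l'}$ a *comparison* if $\chi,\chi'\in\{\xi,\eta\}$ and $l\le l'\le5E$. Each valid inequality in (5) follows from two valid comparisons. Call a vertex *principal* if every comparison that holds at the other vertex holds at this one with $6E$ in place of $3E$.

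A comparison has the form $\Psi\le\sigma_\nu^{\,h}$. Here $0\le h\le5E$, and $3E\Psi$ is a ratio of two of the numbers $|q_l(t_\nu)|,|q_l(u_\nu)|$. If neither vertex is principal, there are two comparisons such that
$$\Psi_1\le\sigma_1^{h_1},\ \ \Psi_2>2\sigma_1^{h_2}\ \text{ at vertex 1},\qquad \Psi_1>2\sigma_2^{h_1},\ \ \Psi_2\le\sigma_2^{h_2}\ \text{ at vertex 2}.$$
Put $\Psi=\Psi_2$ if $h_2=0$, and $\Psi=\Psi_1^{h_2}\Psi_2^{-h_1}$ otherwise. Then $\Psi\le1$ at one vertex and $\Psi\ge2$ at the other.

Moreover, $\Psi=F(t_\nu)/G(u_\nu)$ for gauges $F,G$ of type $(O(Em^{3/2}),2)$ that depend only on the two comparisons. There are $O(E^4)$ pairs of comparisons. By Lemma 2, only $O(E^{9/2}m^{7/4})$ lenses have no principal vertex. Discard them.

*The gauge.* At a principal vertex all of (5) hold with $6E$ in place of $3E$. Let $M=\max_{l<E}\zeta_l$. Start from an index attaining $M$ and apply the first inequality of (5) at most $3E$ times. We reach an index in $[3E,4E)$ with $\zeta_l\ge(6E)^{-3E}M$.

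Apply the other two inequalities at the first and at the last index. They show that each of the sequences $\xi,\eta$ has a term at least $m^{-O(E)}M$ in $[0,2E)$, and another in $[3E,5E)$. By (4), all their terms with $l\le 5E$ are at most $m^{O(E)}M$.

Define $\rho(t)$ as the unique $r>0$ for which
$$\sum_{3E\le l<5E}q_l(t)^2r^{2l}\Big/\sum_{l<2E}q_l(t)^2r^{2l}=1 .$$
The logarithm of this quotient has derivative at least $2E$ with respect to $\log r$. So $\rho$ is smooth, and it is a gauge of the stated type.

At a principal vertex, the quotient with $r=\sigma_\nu$ lies between $m^{-O(E)}$ and $m^{O(E)}$ at both $t_\nu$ and $u_\nu$. This gives (2). At the other vertex, (4) bounds the quotient by $m^{O(E)}$ at one of $t_\nu,u_\nu$. This gives the last claim. ∎

*Proof of Theorem 2.* Put
$$B=\lfloor m^{1/32}\rfloor,\qquad E=12B+1,\qquad D=\lfloor m^{1/8}\rfloor,\qquad \varepsilon=10^{-3}/D,$$
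and apply Lemma 5. For a remaining lens put $\kappa_\nu=\rho(t_\nu)/\rho(u_\nu)$. By (2), one of the two numbers $|\log\kappa_\nu|$ is $O(\log m)$.

If $|\log(\kappa_1/\kappa_2)|>2\varepsilon$, the lens satisfies the hypothesis of Lemma 2 with $F=\rho$ and $G=e^{i\varepsilon}\rho$, for some integer $i$ with $|i|=O(\varepsilon^{-1}\log m)$. So there are $O(ED^{3/2}m^{7/4}\log m)$ such lenses. Discard them. Each of the $K$ lenses left satisfies
$$\Big|\log\frac{\kappa_1}{\kappa_2}\Big|\le2\varepsilon,\qquad |\log\kappa_1|=O(\log m),\qquad \Big|\log\Big(\frac{\sigma_1}{\rho(t_1)}+\frac{\sigma_2}{\rho(t_2)}\Big)\Big|=O(\log m). \tag{6}$$

Take a new polynomial $Q$ from Lemma 3 with the present $D$, and put
$$\mathbf p(t,r)=\big(r^l\,\partial_z^lQ(\hat\gamma(t))\big)_{l=0}^D .$$
The coordinate with index $0$ is zero. After discarding $O(m^2/D)$ more lenses, the coordinate with index $1$ has no zeros on the rest.

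Let $T$ be the shift $(Tv)_l=v_{l+1}$, with $v_{D+1}=0$. Taylor's formula on the vertical segments reads
$$\mathbf p(u_1,r)=e^{(\sigma_1/r)T}\mathbf p(t_1,r),\qquad \mathbf p(t_2,r)=e^{(\sigma_2/r)T}\mathbf p(u_2,r). \tag{7}$$

*The shift moves these vectors.* Let $v=\mathbf p(t,r)/\|\mathbf p(t,r)\|$. Let $\bar l$ and $\operatorname{Var}(t,r)$ be the mean and variance of the index $l$ under the weights $v_l^2$. Since $d\bar l/d\log r=2\operatorname{Var}$, we have
$$\int_0^\infty\operatorname{Var}(t,r)\,\frac{dr}r\le\frac D2 . \tag{8}$$
Also, $v$ moves with speed $\sqrt{\operatorname{Var}}$ as a function of $\log r$.

Put $\mu=\langle Tv,v\rangle$ and $v'=(T-\mu)v$, so that $v'\perp v$. Because $v_0=0$, we have $\|Tv\|=1$. Hence
$$\|v'\|^2=1-\mu^2\ge\|(T^*-\mu)v\|^2 .$$
We use the commutator argument of the uncertainty principle [6]. The operator $N=\operatorname{diag}(l-\bar l)$ satisfies $TN-NT=T$. Therefore
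$$|\mu|=\big|\langle Nv,(T^*-\mu)v\rangle-\langle v',Nv\rangle\big|\le2\|v'\|\sqrt{\operatorname{Var}},$$
which gives $\|v'\|\ge(1+4\operatorname{Var})^{-1/2}$.

Let $0<\alpha\le1/4$. The power series shows that $e^{\alpha(T-\mu)}v$ has norm at most $2$ and differs from $v+\alpha v'$ by at most $\alpha\|v'\|/2$. Thus, in $\mathbb{RP}^D$,
$$\operatorname{dist}(v,e^{\alpha T}v)\ge\frac{\alpha}{4\sqrt{1+4\operatorname{Var}(t,r)}} . \tag{9}$$
For such $\alpha$, the map $e^{\alpha T}$ is $2$-Lipschitz on $\mathbb{RP}^D$, since $\|e^{\alpha T}\|\,\|e^{-\alpha T}\|<2$.

*Going round a lens.* For $\tau>0$, let $\ell_I(\tau)$ and $\ell_J(\tau)$ be the lengths of the projective curve $t\mapsto[\mathbf p(t,\tau\rho(t))]$ over $I$ and over $J$. Put
$$r_\nu=\tau\rho(t_\nu),\qquad \alpha=\sigma_1/r_1+\sigma_2/r_2 .$$
The curve over $I$ joins $\mathbf p(t_1,r_1)$ to $\mathbf p(t_2,r_2)$. The curve over $J$ with parameter $\kappa_1\tau$ joins $\mathbf p(u_1,r_1)$ to $\mathbf p(u_2,r_2\kappa_1/\kappa_2)$. If $\alpha\le1/4$, then (7) and the triangle inequality give
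$$\operatorname{dist}\big(\mathbf p(t_1,r_1),e^{\alpha T}\mathbf p(t_1,r_1)\big)\le\ell_I(\tau)+2\ell_J(\kappa_1\tau)+2\operatorname{dist}\big(\mathbf p(u_2,r_2),\mathbf p(u_2,r_2\kappa_1/\kappa_2)\big).$$

Integrate this in $\log\tau$ over the interval of length $1$ on which $1/(4e)\le\alpha\le1/4$. By (8), (9) and Jensen's inequality, the left side contributes at least $1/(16e\sqrt{1+2D})$. By (6), (8) and the Cauchy–Schwarz inequality, the last term contributes at most $4\varepsilon\sqrt{D/2}$. Consequently
$$\int\big(\ell_I(\tau)+2\ell_J(\kappa_1\tau)\big)\frac{d\tau}\tau\ge\frac1{100\sqrt D} .$$

By (6), all the arguments $\tau$ and $\kappa_1\tau$ that occur have logarithm of absolute value $O(\log m)$. For each fixed argument, Lemma 1 bounds the sum of the lengths over all lenses by $O(Dm^{3/2}+Em^2/D)=O(Em^2/D)$. Summing over lenses gives
$$K=O\big(Em^2D^{-1/2}\log m\big).$$

Adding the discarded lenses, we find that the total number is
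$$O\Big(\frac{m^2}E+E^{9/2}m^{7/4}+ED^{3/2}m^{7/4}\log m+\frac{Em^2\log m}{\sqrt D}\Big)=O\big(m^{63/32}\log m\big).\qquad ∎$$

## 4. Families with many stability regions

Circle packings are used to build quadrature domains of high connectivity in [11]. The same idea gives polynomial families directly.

**Example 1.** *For every $n\ge3$ there is a family $a(s)+\lambda b(s)$ of degree $n$, with complex coefficients, that has at least $2n-4$ stability regions.*

Start with three mutually externally tangent closed discs. Repeatedly inscribe a new disc in a bounded triangular gap. This gives discs $K_1,\dots,K_n$ whose union has $2n-4$ complementary components. Let $\Lambda$ consist of one point from each component.

Enlarge each $K_i$ slightly to a concentric open disc $K_i'$ whose closure misses $\Lambda$. The circle $\partial K_i'$ contains a point $\beta_i$ outside the closures of the other enlarged discs. For $i\ge2$ it also contains an arc inside an earlier disc of the packing.

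We construct families $P_i$ of degree $i$, affine in $\lambda$, with two properties.

- All points of $\Lambda\cup\{\beta_{i+1},\dots,\beta_n\}$ are stable.
- For $\lambda\in K_1\cup\dots\cup K_i$ there is a root with $\Re s>0$.

If $K_1'=\{|\lambda-c|<r\}$, take $P_1=(\lambda-c)(s+1)-r(s-1)$.

Suppose that $P_i$ is given. The circle $\partial K'_{i+1}$ contains a stable point and an unstable arc, and the leading coefficient vanishes at no more than one of its points. So $P_i(s_0,\lambda_0)=0$ for some $\lambda_0$ on this circle and some $s_0$ on the imaginary axis.

The affine function $P_i(s_0,\cdot)$ is not identically zero. Choose an affine $L$ such that $L(\lambda)/P_i(s_0,\lambda)$ maps $K'_{i+1}$ onto the right half-plane, and put
$$P_{i+1}(s,\lambda)=(s-s_0)P_i(s,\lambda)-\varepsilon L(\lambda).$$
The new root is
$$s_0+\varepsilon\,\frac{L(\lambda)}{P_i(s_0,\lambda)}+o(\varepsilon),$$
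uniformly on compact sets that avoid $\lambda_0$. For small $\varepsilon>0$ it is unstable on $K_{i+1}$, and stable on $\Lambda$ and at the remaining points $\beta_l$. The conditions on the old roots persist by Rouché's theorem and compactness.

For $P_n$, the points of $\Lambda$ are stable and lie in different stability regions.

## 5. Conclusions

A family of degree $n$ that depends affinely on one complex parameter has $O(n^{63/32}\log n)$ stability regions, although its $D$-decomposition can have quadratically many regions. The proof combines Mikhailov's criterion with a subquadratic bound for the lenses of a real rational curve.

The order of $S(n)$ is not determined here. We have no reason to expect the exponent $63/32$ to be sharp, and we do not know whether $S(n)$ is linear. The proof of Theorem 1 shows that any better bound for lenses gives a better bound for $S(n)$, down to the order $n^{3/2}$. Nonlinear dependence on $\lambda$ is not covered, because inequality (1) uses the affine form of the family.
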